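# Matrix factorization for time series with unknown latent dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factorization of rank $k$ estimates $d$ noisy series of length $T\gg d$ with a mean squared error of order $k/d$. Better rates are known when the latent series are periodic or smooth in time. We determine what is gained when they are only known to follow some law $w_{t+1}=F(w_t)$, with $F$ unknown, nonlinear and possibly chaotic. For $F$ of Hölder smoothness $\beta\in(1,2]$, we compute the asymptotic minimax risk, constant included. The rank is replaced by $\chi/(\kappa\log d)$, where $\chi$ is the mean expansion rate along the trajectory and $\kappa$ is an explicit exponent. Below a critical length of the series, nothing is gained. The order $1/(d\log d)$ is already unavoidable for one known quadratic map. For hyperbolic trajectories it gives way to the rate of nonparametric regression. The upper bounds allow an unknown temporal dependence in the noise.

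## 1. Introduction

Matrix factorization describes a large panel of time series through a few latent ones. One observes a $d\times T$ matrix $\mathbf X=\mathbf M+\varepsilon$ with $\mathbf M=\mathbf U\mathbf W$, where the $k$ rows of $\mathbf W$ are the latent series. With i.i.d. noise of variance $\sigma^2$, the optimal order of $\frac1{dT}\|\widehat{\mathbf M}-\mathbf M\|_F^2$ is $\sigma^2(k/T+k/d)$, see [10]. The first term is the cost of the loadings $\mathbf U$. The second is the cost of the latent series, and it does not decrease as the series get longer.

Alquier and Marie [2] asked whether temporal structure reduces this second term. For noise with independent rows of covariance $\Sigma_\varepsilon$, they obtained the above rate with $\sigma^2=\|\Sigma_\varepsilon\|_{\rm op}$. They improved it when the latent series lie close to the row space of a known matrix $\mathbf\Lambda$, which covers periodicity and smoothness. Later works treat missing entries [3] and unknown linear recurrences [1].

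In many applications the prior knowledge is of another kind: the latent state $w_t\in\mathbb R^k$ evolves according to some law $w_{t+1}\simeq F(w_t)$. This idea underlies temporally regularized factorization [18], where $F$ is linear, and latent models of neural activity [16], where it is not. Trajectories of nonlinear maps need not lie near any space of small dimension, so the results above give no improvement for them.

What is known about denoising such trajectories is mostly qualitative, see the survey [13]. Lalley [11] and Lalley and Nobel [12] recover the orbits of hyperbolic or expansive systems from small bounded noise. They also prove that homoclinic pairs make consistent recovery impossible under Gaussian noise. McGoff and Nobel [14] obtain consistency results for families of zero entropy. To our knowledge, the size of the unavoidable error for general smooth dynamics was not known. This paper computes it.

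Take Gaussian white noise for the moment, and $T=d^{\gamma}$ with $\gamma>1$. Suppose that $F$ belongs to a large enough Hölder ball of smoothness $\beta\in(1,2]$, and that the innovations $w_{t+1}-F(w_t)$ have size at most $d^{-\nu}$. Deterministic dynamics correspond to $\nu=\infty$. Let $\chi$ bound the average, along the trajectory, of the sum of the positive log-singular values of $F'$. Put

$$\kappa=\min\Big\{\frac\beta2,\ \frac{\beta\gamma}{k},\ \nu\Big\}-\frac12. \tag{1}$$

As $d\to\infty$, the minimax risk behaves as follows. The first three entries are asymptotic equivalents.

| no structure | smooth dynamics, $\kappa<0$ | smooth dynamics, $\kappa>0$ | hyperbolic orbit |
|---|---|---|---|
| $\dfrac{\sigma^2k}{d}$ | $\dfrac{\sigma^2k}{d}$ | $\dfrac{\sigma^2\chi}{\kappa\, d\log d}$ | $\mathcal O\Big(\dfrac{\log d}{T}+(dT)^{-\frac{2\beta}{2\beta+k}}\Big)$ |

The third entry has a simple interpretation. Pooling the series locates each state within $d^{-1/2}$. At this scale the dynamics act as linear constraints, which hold with relative accuracy $d^{-\kappa}$. The three terms in (1) come from the curvature of $F$, from the need to learn $F$, and from the innovations. A perturbation hidden below this accuracy must be expanded by a factor $d^\kappa$ before it matters. An expansion rate $\chi$ therefore creates $\chi/(\kappa\log d)$ free parameters per unit of time.

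For stationary noise, $\sigma^2$ becomes the maximum of the spectral density, and this is sharp as the radius of the Hölder ball grows. So the factor $\|\Sigma_\varepsilon\|_{\rm op}$ of [2] is the exact price of dependence here.

Several ingredients have earlier sources. Noise reduction by linearizing the dynamics goes back to [9, 8, 6], and the role of small singular values near homoclinic tangencies was noticed in that literature. We count these singular values through a determinant, as Craig and Simon [5] did for the density of states of Jacobi matrices. One of our least favourable families uses small horseshoes near a flat homoclinic return, a standard device in smooth entropy theory [7]. See also [4] for logarithmic rates for the tail entropy. Holding out rows is in the spirit of [15].

Section 2 defines the model and the estimator. Section 3 gives the oracle inequalities and the resulting rates. Section 4 contains the minimax theorem and the other lower bounds. All proofs are in Section 5.

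## 2. Setting of the problem and notation

We observe

$$\mathbf X=\mathbf M+\varepsilon,\qquad \mathbf M=\mathbf U\mathbf W,$$

with $\mathbf U\in\mathcal M_{d,k}(\mathbb R)$, $\mathbf W=(w_1|\dots|w_T)\in\mathcal M_{k,T}(\mathbb R)$ and $d,T\geqslant2$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $s_l(\cdot)$ for singular values. The closed unit ball of $\mathbb R^k$ is $\mathbb B$. Fix $\mu\geqslant\sqrt{2k}$.

**Assumption 2.1.** $\mathbf U^*\mathbf U=d\,\mathbf I_k$, the rows of $\mathbf U$ have norm at most $\mu$, and $w_t\in\mathbb B$ for all $t$.

The first condition fixes the latent coordinates up to an orthogonal map. With it, $\|w_t\|^2$ is the mean square of column $t$ of $\mathbf M$.

Let $\beta\in(1,2]$. For a $C^1$ map $F$, let $\|F\|_\beta$ be the largest of

$$\sup_x\|F(x)\|,\qquad \sup_x\|F'(x)\|_{\rm op},\qquad \sup_{x\ne y}\frac{\|F'(x)-F'(y)\|_{\rm op}}{\|x-y\|^{\beta-1}}.$$

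Let $\mathcal H(\beta,K)$ be the set of maps $F:\mathbb B\to\mathbb R^k$ with $\|F\|_\beta\leqslant K$. The *defect* and the *expansion rate* of the pair $(F,\mathbf W)$ are

$$\mathcal E(F,\mathbf W)=\frac1T\sum_{t<T}\|w_{t+1}-F(w_t)\|^2,\qquad 
\chi(F,\mathbf W)=\frac1T\sum_{t<T}\sum_{l=1}^k\log^+ s_l(F'(w_t)).$$

**Definition 2.2.** For $\chi\geqslant0$ and $\nu\in(0,\infty]$, $\mathcal S(\beta,K,\chi,\nu)$ is the set of matrices $\mathbf U\mathbf W$ satisfying Assumption 2.1 such that, for some $F\in\mathcal H(\beta,K)$,
$$\chi(F,\mathbf W)\leqslant\chi\qquad\text{and}\qquad\mathcal E(F,\mathbf W)\leqslant d^{-2\nu}.$$

No stationarity or mixing is required of the trajectory.

**Example 2.3** (Quasi-periodic series). If $F$ is a rotation, the rows of $\mathbf M$ are sums of sinusoids with common unknown frequencies, and $\chi(F,\mathbf W)=0$.

**Example 2.4** (Chaotic series). Take $k=1$ and $F(x)=2x^2-1$, which is the logistic map up to a change of coordinates. Every orbit in $[-1,1]$ gives an element of $\mathcal S(2,4,\log4,\infty)$.

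### 2.1. Estimation by empirical risk minimization

As in [2], we project the series on the row space of a matrix $\mathbf\Lambda$. Here the candidates for $\mathbf\Lambda$ are built from other series of the panel.

Fix an integer $J\geqslant5$ and a finite set $\mathcal F$ of $C^1$ maps from $\mathbb B$ to $\mathbb R^k$. Let $\mathcal D$ be the set of powers of $2$ in $[1/d,d]$. Let $\mathcal R$ be the set of $k\times d$ matrices with entries in $d^{-4}\mathbb Z\cap[-1,1]$.

Assign the rows of $\mathbf X$ independently and uniformly to groups $I_1,\dots,I_J$, and put $I_{J+1}=I_1$. A subscript $I$ selects the rows in $I$, or the columns in $I$ in the case of $\mathbf R\in\mathcal R$.

Fix $j$, and let $I'=I_{j+1}$ and $I''=(I_j\cup I_{j+1})^c$. For $\mathbf R\in\mathcal R$, let $p_t$ be the projection on $\mathbb B$ of column $t$ of $\mathbf R_{I'}\mathbf X_{I'}$. For $F\in\mathcal F$ and $\delta\in\mathcal D$, let $\mathbf\Lambda(\mathbf R,F,\delta)$ be the minimizer over $\mathbf Z=(z_1|\dots|z_T)$ of

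$$\|\mathbf Z-\mathbf R_{I''}\mathbf X_{I''}\|_F^2+\frac1{\delta^2}\sum_{t<T}\|z_{t+1}-F(p_t)-F'(p_t)(z_t-p_t)\|^2. \tag{2}$$

Let also $\mathbf\Lambda(\mathbf R,F)$ be a measurable minimizer of $\mathcal E(F,\mathbf Z)$ under the constraints $z_t\in\mathbb B$ and $\|z_t-p_t\|\leqslant d^{-1/4}$ for all $t$.

We define $\widehat{\mathbf M}_{I_j}$ as a minimizer of $\|\mathbf X_{I_j}-\mathbf A\mathbf\Lambda\|_F^2$ among all products $\mathbf A\mathbf\Lambda$, where $\mathbf A$ is arbitrary and $\mathbf\Lambda$ is one of these candidates. Doing this for every $j$ gives $\widehat{\mathbf M}$.

The procedure does not use the law of the noise. Problem (2) is a block tridiagonal linear system, but the number of candidates is exponential, and we make no claim of computational efficiency.

## 3. Oracle inequalities

The results of this section hold under the following assumption.

**Assumption 3.1.** The rows of $\varepsilon$ are independent and centered, with covariance $\Sigma_\varepsilon$. With $\sigma^2=\|\Sigma_\varepsilon\|_{\rm op}$, there is a constant $\mathfrak K$ such that
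$$\mathbb E\,e^{\langle u,\varepsilon_{i,\cdot}\rangle}\leqslant e^{\mathfrak K^2\sigma^2\|u\|^2/2}\qquad\text{for all $i$ and all } u\in\mathbb R^T.$$

For centered noise, this is implied by the assumption made in [2].

### 3.1. The general case

Identify $k\times T$ matrices with vectors of $\mathbb R^{kT}$. The linearization of $F$ along $\mathbf W$ is the operator

$$\mathbf D:\mathbb R^{kT}\to\mathbb R^{k(T-1)},\qquad (\mathbf De)_t=e_{t+1}-F'(w_t)e_t .$$

The *effective dimension* at accuracy $\delta>0$ is

$$\mathcal N_\delta(F,\mathbf W)=\big\|\delta^2(\delta^2\mathbf I+\mathbf D^*\mathbf D)^{-1}\big\|_F^2\leqslant kT.$$

It is a smoothed count of the singular values of $\mathbf D$ below $\delta$.

**Theorem 3.2.** *Let $\lambda\in(0,1)$, and let $J$ satisfy $(1+1/J)^2\leqslant(1+\lambda)(1-4/J)$. Under Assumptions 2.1 and 3.1, for every $F\in\mathcal F\cap\mathcal H(\beta,K)$ and $\delta\in\mathcal D$,*

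$$\frac{\mathbb E\|\widehat{\mathbf M}-\mathbf M\|_F^2}{dT}\leqslant(1+\lambda)\,\sigma^2\frac{\mathcal N_\delta(F,\mathbf W)}{dT}+C\,\frac{\mathcal E(F,\mathbf W)+d^{-\beta}}{\delta^2}+C\,\frac{d\log d+\log|\mathcal F|}{dT}.$$

*The constant $C$ depends only on $k,\beta,K,\mu,\mathfrak K,J$ and an upper bound on $\sigma$.*

The effective dimension plays the role of the number $k\tau$ of latent coefficients in [2]. It can be bounded for every trajectory.

**Proposition 3.3.** *For every $C^1$ map $F$, every $\mathbf W$ and all $c,\delta>0$,*

$$\mathcal N_\delta(F,\mathbf W)\leqslant k+\frac{2T\chi(F,\mathbf W)+k(cT+\log T)}{\log(1+c^2/\delta^2)}.$$

### 3.2. Application: smooth dynamics

All limits below are taken in the regime

$$d\to\infty,\qquad \frac{\log T}{\log d}\to\gamma\in(1,\infty],$$

with $k,\beta,K,\chi,\nu,\mu,\mathfrak K$ fixed. The exponent $\kappa$ is given by (1). The minimax risk over a set $\mathcal S$ is

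$$\mathfrak R(\mathcal S)=\inf_{\widetilde{\mathbf M}}\sup_{\mathbf M\in\mathcal S}\frac1{dT}\mathbb E\|\widetilde{\mathbf M}-\mathbf M\|_F^2,$$

where the infimum runs over all estimators, possibly randomized.

**Corollary 3.4.** *Suppose that $\sigma\leqslant\bar\sigma$ for a fixed $\bar\sigma$, and let $\mathcal S=\mathcal S(\beta,K,\chi,\nu)$. Then $\limsup d\,\mathfrak R(\mathcal S)\leqslant\bar\sigma^2k$. If $\kappa>0$, then*

$$\limsup\ d\log d\cdot\mathfrak R(\mathcal S)\leqslant\frac{\bar\sigma^2\chi}{\kappa}.$$

**Remark 3.5.** For each $\lambda$, the proof gives one estimator that attains the last bound within a factor $1+\lambda$ without knowing $\beta$, $K$, $\chi$, $\nu$ or $\Sigma_\varepsilon$.

### 3.3. Application: hyperbolic dynamics

We say that $(F,\mathbf W)$ is *$\mathfrak h$-hyperbolic* if

$$\|e\|\leqslant\mathfrak h\,(\|\mathbf De\|+\|e_1\|+\|e_T\|)\qquad\text{for all } e\in\mathbb R^{kT}.$$

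Orbits in a uniformly hyperbolic set satisfy this with $\mathfrak h$ independent of $T$. To see it, sum the stable component of $e$ forward from time $1$ and its unstable component backward from time $T$.

**Theorem 3.6.** *Under Assumptions 2.1 and 3.1, suppose that $F\in\mathcal H(\beta,K)$ and that $(F,\mathbf W)$ is $\mathfrak h$-hyperbolic. Then*

$$\frac{\mathbb E\|\widehat{\mathbf M}-\mathbf M\|_F^2}{dT}\leqslant C\Big(\mathcal E(F,\mathbf W)+\min_{G\in\mathcal F}\|F-G\|_\infty^2+\frac{d\log d+\log|\mathcal F|}{dT}+Te^{-\sqrt d/C}\Big),$$

*where $C$ now also depends on $\mathfrak h$. If $\mathcal E(F,\mathbf W)=0$ and $\gamma<\infty$, a choice of $\mathcal F$ that does not depend on $F$ gives the rate*

$$\frac{\log d}{T}+(dT)^{-\frac{2\beta}{2\beta+k}}.$$

## 4. The minimax risk

In this section the rows of $\varepsilon$ are independent copies of a centered stationary Gaussian process, with

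$${\rm cov}(\varepsilon_{1,s},\varepsilon_{1,t})=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i(s-t)x}f(x)\,dx.$$

The spectral density $f$ is fixed, continuous and positive. Thus $\|\Sigma_\varepsilon\|_{\rm op}$ increases to $\max f$ with $T$. The following is our main result.

**Theorem 4.1.** *Let $\chi>0$ and $\mathcal S=\mathcal S(\beta,K,\chi,\nu)$.*

*(1) Suppose that $\kappa>0$. For every $\lambda\in(0,1)$ there is $K_0$ such that, for $K\geqslant K_0$,*

$$(1-\lambda)\frac{\chi\max f}{\kappa}\leqslant\liminf\ d\log d\cdot\mathfrak R(\mathcal S)\leqslant\limsup\ d\log d\cdot\mathfrak R(\mathcal S)\leqslant\frac{\chi\max f}{\kappa}.$$

*For white noise $f\equiv\sigma^2$, one can take $\lambda=0$, so that*

$$\mathfrak R(\mathcal S)\sim\frac{\sigma^2\chi}{\kappa\,d\log d}.$$

*(2) Suppose that $\kappa<0$. There is $K_0$ such that, for $K\geqslant K_0$,*

$$k\min f\leqslant\liminf d\,\mathfrak R(\mathcal S)\leqslant\limsup d\,\mathfrak R(\mathcal S)\leqslant k\max f.$$

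For deterministic dynamics, the transition occurs at $T=d^{k/(2\beta)}$, and the constant stops improving at $T=d^{k/2}$.

We do not treat $\kappa=0$, and we do not identify the constant for $\beta>2$. However, neither more smoothness nor knowledge of $F$ can improve the order.

**Proposition 4.2.** *Let $\mathcal S_0$ be the set of matrices whose $d$ rows are equal to one orbit of $x\mapsto2x^2-1$ in $[-1,1]$. Then $\mathfrak R(\mathcal S_0)\asymp1/(d\log d)$.*

Finally, the nonparametric exponent in Theorem 3.6 is optimal.

**Proposition 4.3.** *Suppose that $\gamma>k/(2\beta)$, and let $0<k'<k$. There are $K,c>0$ such that, for large $d$, the minimax risk over the $2$-hyperbolic exact orbits of maps in $\mathcal H(\beta,K)$ is at least $c\,(dT)^{-2\beta/(2\beta+k')}$.*

## 5. Proofs

### 5.1. Additional notation and standard facts

The constant $C$ may change from line to line, and never depends on $d$ or $T$.

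For $F\in\mathcal H(\beta,K)$ and $x,y\in\mathbb B$,

$$\|F(x)-F(y)-F'(y)(x-y)\|\leqslant K\|x-y\|^\beta. \tag{3}$$

By the Kolmogorov–Tikhomirov bound [17, Theorem 2.7.1], for $0<\eta\leqslant1$ the set $\mathcal H(\beta,K)$ contains an $\eta$-net $\mathcal F_\eta$ for the supremum norm with

$$\log|\mathcal F_\eta|\leqslant C\eta^{-k/\beta}. \tag{4}$$

For the lower bounds we fix $\mathbf U$. Its columns are the first $k$ vectors of the discrete cosine basis, scaled to have norm $\sqrt d$, so its entries are at most $\sqrt2$ in absolute value. The statistic $\mathbf Y=\mathbf U^*\mathbf X/d$ is sufficient, and the rows of $\mathbf Y-\mathbf W$ are independent centered Gaussian vectors with covariance $\Sigma_\varepsilon/d$. For any prior on $\mathbf W$ such that $\mathbf U\mathbf W\in\mathcal S$,

$$\mathfrak R(\mathcal S)\geqslant\frac1T\sum_{l,t}\mathbb E\,{\rm var}(\mathbf W_{l,t}\mid\mathbf Y). \tag{5}$$

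Each term can only decrease when more variables are revealed.

For a law $\Pi$ on a bounded interval, let ${\rm mmse}_\Pi(s)=\mathbb E\,{\rm var}(\omega\mid\omega+sg)$, where $\omega\sim\Pi$ and $g$ is an independent standard Gaussian variable. This quantity is nondecreasing in $s$, and positive unless $\Pi$ is a point mass. It is jointly continuous in $s>0$ and $\Pi$, for weak convergence on a fixed interval. If $\Pi$ is uniform on an interval, the posterior is a truncated Gaussian law, and ${\rm mmse}_\Pi(s)\sim s^2$ as $s\to0$.

Suppose that, once all the other prior variables are revealed, only one row of $\mathbf W$ is unknown, and that it equals a known vector plus $\omega u$, with $\omega\sim\Pi$. By sufficiency, the expected posterior variance of $\omega$ is then

$${\rm mmse}_\Pi(s),\qquad\text{where}\quad s^{-2}=d\,\langle u,\Sigma_\varepsilon^{-1}u\rangle\leqslant d\,Q(u)\leqslant\frac{d\|u\|^2}{\min f}. \tag{6}$$

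Here
$$Q(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_tu_te^{\mathrm itx}\Big|^2\frac{dx}{f(x)}.$$
The first inequality in (6) holds because $\langle u,\Sigma_\varepsilon^{-1}u\rangle=\sup_{y\in\mathbb R^T}\{2\langle u,y\rangle-\langle y,\Sigma_\varepsilon y\rangle\}$, and the corresponding supremum over $\ell^2(\mathbb Z)$ is $Q(u)$. Note that $\sqrt Q$ is a shift-invariant norm, equivalent to the $\ell^2$ norm.

### 5.2. Some lemmas

The first lemma is a standard bound for least squares over a union of subspaces.

**Lemma 5.1.** *Let $y=x+\xi$ in a Euclidean space, where $\mathbb Ee^{\langle u,\xi\rangle}\leqslant e^{s^2\|u\|^2/2}$ for all $u$. Let $\widehat x$ be a point nearest to $y$ in a union $V$ of $N$ subspaces of dimension at most $n$. Then $\|\widehat x-x\|\leqslant{\rm dist}(x,V)+2\zeta$, where $\mathbb E\zeta^2\leqslant4s^2(n+1+\log N)$.*

*Proof.* Let $x_0\in V$ be nearest to $x$. Add $x_0$ to each of the $N$ subspaces, and let $\zeta$ be the largest norm of the projection of $\xi$ on one of the resulting spans. From $\|y-\widehat x\|\leqslant\|y-x_0\|$ we get

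$$\|\widehat x-x\|^2-\|x_0-x\|^2\leqslant2\langle\xi,\widehat x-x_0\rangle\leqslant2\zeta\,(\|\widehat x-x\|+\|x_0-x\|).$$

This gives the first claim. If $P$ is a projection of rank at most $n+1$ and $g$ is an independent standard Gaussian vector, then

$$\mathbb Ee^{\|P\xi\|^2/(4s^2)}=\mathbb Ee^{\langle Pg,\xi\rangle/(\sqrt2s)}\leqslant\mathbb Ee^{\|Pg\|^2/4}\leqslant2^{(n+1)/2}.$$

Sum over the $N$ projections and apply Jensen's inequality. ∎

The next two lemmas serve for the lower bounds. For an integer $b\geqslant2$, put

$$\mathcal G_b=\Big\{\frac{i}{4bk}:1\leqslant i\leqslant b\Big\},\qquad q=\frac1{16bk},\qquad k_b=\frac{k\log b}{\log(1/q)}.$$

Then $k_b<k$, and $k_b\to k$ as $b\to\infty$.

**Lemma 5.2.** *There is a smooth compactly supported map $G_b:\mathbb R^k\to\mathbb R^k$ with the following properties.*

*(i) For any digits $\omega_j\in\mathcal G_b^k$, the points $x_j=\sum_{i\geqslant0}q^i\omega_{j+i}$ satisfy $\|x_j\|\leqslant1/2$ and $G_b(x_j)=x_{j+1}$. Moreover $G_b'=\mathbf I_k/q$ within distance $q/2$ of each $x_j$.*

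*(ii) For every $p\geqslant1$, one of these orbits has period $P=b^{kp}$, and its $P$ points are at mutual distance at least $P^{-1/k_b}$.*

*Proof.* The points of $\mathcal G_b^k$ have norm at most $1/4$ and are $4q$-separated. Set $G_b(x)=(x-\omega)/q$ near the closed ball of radius $q$ around each $\omega\in\mathcal G_b^k$, and extend smoothly. Since $x_j=\omega_j+qx_{j+1}$, (i) follows.

For (ii), take a periodic de Bruijn sequence, in which each word of $p$ digits occurs once per period. If the digits of two points first differ at index $i\leqslant p-1$, their distance is at least $q^i(4q-q)\geqslant q^p=P^{-1/k_b}$. ∎

**Lemma 5.3.** *Let $(z_j)$ be a finite or periodic orbit of a smooth map $\Phi$, whose points are $h$-separated, with $h\leqslant1$. Let $(z_j')$ have the same length or period, with $\|z_j'-z_j\|\leqslant a\leqslant h/8$. Then $(z'_j)$ is an orbit of a map $\Psi$ such that $\Psi'(z_j')=\Phi'(z_j')$ for all $j$, and*

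$$\|\Psi-\Phi\|_\beta\leqslant C(1+\|\Phi\|_\beta)\,a\,h^{-\beta}.$$

*Proof.* Let $\varphi$ be smooth, equal to $1$ near $\frac18\mathbb B$, and supported in $\frac14\mathbb B$. Put

$$\Psi(x)=\Phi(x)+\sum_j\varphi\Big(\frac{x-z_j}{h}\Big)\big(z'_{j+1}-\Phi(z'_j)\big),$$

where the sum runs over the distinct points that have a successor. The supports are $h/2$-separated, and each coefficient has norm at most $(1+\|\Phi\|_\beta)a$. The claims follow. ∎

### 5.3. Proof of Theorem 3.2

*Step 1: selection.* Put $\Delta=d\log d+\log|\mathcal F|$. The logarithm of the number of candidates is at most $C\Delta$. Given the partition, the candidates for group $j$ are independent of $\varepsilon_{I_j}$, and each defines a subspace of dimension at most $kd$.

Write $\mathbb E_0$ for the expectation given the partition. Lemma 5.1 shows that, for any fixed choice of candidate $\mathbf\Lambda$,

$$\big(\mathbb E_0\|\widehat{\mathbf M}_{I_j}-\mathbf M_{I_j}\|_F^2\big)^{1/2}\leqslant\|\mathbf U_{I_j}\|_{\rm op}\big(\mathbb E_0\|\mathbf\Lambda-\mathbf W\|_F^2\big)^{1/2}+C\sqrt\Delta. \tag{7}$$

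The subspaces contain $0$ and $\|\mathbf M\|_F^2\leqslant dT$, so we also have

$$\mathbb E_0\|\widehat{\mathbf M}-\mathbf M\|_F^2\leqslant2dT+C\Delta. \tag{8}$$

Since $\delta^{-2}d^{-\beta}\geqslant d^{-4}$, (8) proves the theorem for bounded $d$. From now on $d$ is large.

*Step 2: the partition.* Let $\Omega$ be the event that

$$\Big\|\mathbf U_{I_j}^*\mathbf U_{I_j}-\frac dJ\mathbf I_k\Big\|_{\rm op}\leqslant\frac d{J^2}\qquad\text{for all }j.$$

Hoeffding's inequality, applied to each entry, gives $\mathbb P(\Omega^c)\leqslant Ce^{-d/C}$. By (8), the contribution of $\Omega^c$ is covered by the claimed bound.

Fix a partition in $\Omega$ and an index $j$. Then

$$\|\mathbf U_{I_j}\|_{\rm op}^2\leqslant\Big(1+\frac1J\Big)\frac dJ,\qquad \mathbf U_{I'}^*\mathbf U_{I'}\succeq\frac d{2J}\mathbf I_k,\qquad \mathbf U_{I''}^*\mathbf U_{I''}\succeq d\Big(1-\frac3J\Big)\mathbf I_k.$$

Rounding the pseudo-inverses gives $\mathbf R\in\mathcal R$ with $\|\mathbf R_I-\mathbf U_I^+\|_{\rm op}\leqslant d^{-3}$ for $I=I'$ and $I=I''$. For both sets,

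$$\mathbf R_I\mathbf X_I=\mathbf W+\mathbf B_I+\mathbf R_I\varepsilon_I,$$

where the columns of $\mathbf B_I$ have norm at most $d^{-5/2}$. Moreover $\|\mathbf R_{I'}\|_{\rm op}^2\leqslant C/d$ and $\|\mathbf R_{I''}\|_{\rm op}^2\leqslant1/(d(1-4/J))$.

The entries of $\mathbf R_{I'}\varepsilon_{I'}$ are sub-Gaussian with variance proxy $C/d$. Projection on $\mathbb B$ does not increase the distance to $w_t$. Hence

$$\mathbb E_0\|p_t-w_t\|^4\leqslant\frac C{d^{2}},\qquad \mathbb P_0\big(\|p_t-w_t\|>d^{-1/4}\big)\leqslant Ce^{-\sqrt d/C}. \tag{9}$$

*Step 3: the candidate $\mathbf\Lambda=\mathbf\Lambda(\mathbf R,F,\delta)$.* Define $\widehat{\mathbf D}$ like $\mathbf D$, with $F'(p_t)$ in place of $F'(w_t)$. Put

$$\widehat{\mathbf H}=\delta^2(\delta^2\mathbf I+\widehat{\mathbf D}^*\widehat{\mathbf D})^{-1},\qquad \rho_t=w_{t+1}-F(p_t)-F'(p_t)(w_t-p_t).$$

The normal equations of (2) give

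$$\mathbf\Lambda-\mathbf W=\widehat{\mathbf H}(\mathbf R_{I''}\varepsilon_{I''})+\widehat{\mathbf H}\mathbf B_{I''}-(\delta^2\mathbf I+\widehat{\mathbf D}^*\widehat{\mathbf D})^{-1}\widehat{\mathbf D}^*\rho.$$

The second term has squared norm at most $Td^{-5}$. The third has norm at most $\|\rho\|/(2\delta)$, and by (3) and (9),

$$\mathbb E_0\|\rho\|^2\leqslant2T\mathcal E(F,\mathbf W)+CTd^{-\beta}.$$

In the first term, $\widehat{\mathbf H}$ depends only on the rows in $I'$, so it is independent of $\varepsilon_{I''}$. The covariance of $\mathbf R_{I''}\varepsilon_{I''}$ is $\Sigma_\varepsilon\otimes\mathbf R_{I''}\mathbf R_{I''}^*$. Therefore

$$\mathbb E_0\|\widehat{\mathbf H}(\mathbf R_{I''}\varepsilon_{I''})\|^2\leqslant\frac{\sigma^2}{d(1-4/J)}\,\mathbb E_0\|\widehat{\mathbf H}\|_F^2.$$

The function $s\mapsto\delta^2/(\delta^2+s^2)$ is $1/\delta$-Lipschitz. Mirsky's inequality $\sum_l(s_l(\widehat{\mathbf D})-s_l(\mathbf D))^2\leqslant\|\widehat{\mathbf D}-\mathbf D\|_F^2$ then gives

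$$\|\widehat{\mathbf H}\|_F\leqslant\mathcal N_\delta(F,\mathbf W)^{1/2}+\frac{\|\widehat{\mathbf D}-\mathbf D\|_F}{\delta}.$$

By (9),
$$\mathbb E_0\|\widehat{\mathbf D}-\mathbf D\|_F^2\leqslant kK^2\sum_t\mathbb E_0\|p_t-w_t\|^{2\beta-2}\leqslant CTd^{1-\beta}.$$

Minkowski's inequality now yields

$$\big(\mathbb E_0\|\mathbf\Lambda-\mathbf W\|_F^2\big)^{1/2}\leqslant\Big(\frac{\sigma^2\mathcal N_\delta(F,\mathbf W)}{d(1-4/J)}\Big)^{1/2}+\frac{C\sqrt T}{\delta}\big(\mathcal E(F,\mathbf W)+d^{-\beta}\big)^{1/2}.$$

Insert this in (7), square using $(x+y)^2\leqslant(1+1/J)x^2+(1+J)y^2$, and sum over $j$. The factor in front of $\sigma^2\mathcal N_\delta(F,\mathbf W)$ is $(1+1/J)^2/(1-4/J)\leqslant1+\lambda$. ∎

### 5.4. Proof of Proposition 3.3

Deleting the first $k$ columns of $\mathbf D$ leaves a triangular matrix with unit diagonal. By the Cauchy–Binet formula,

$$\det(\mathbf D\mathbf D^*)\geqslant1. \tag{10}$$

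We next bound $\det(\mathbf D\mathbf D^*+c^2\mathbf I)$ from above. By the singular value decomposition, $F'(w_t)=E_tC_t$, where $\|C_t\|_{\rm op}\leqslant1$ and $E_t\succeq\mathbf I_k$ is symmetric, with $\log\det E_t=\sum_l\log^+s_l(F'(w_t))$.

Let $\mathbf E$ be block diagonal with blocks $E_t$. Then $\mathbf D=\mathbf E\mathbf D_1$, where $(\mathbf D_1e)_t=E_t^{-1}e_{t+1}-C_te_t$. Since $\mathbf E^2\succeq\mathbf I$,

$$\det(\mathbf D\mathbf D^*+c^2\mathbf I)\leqslant e^{2T\chi(F,\mathbf W)}\det(\mathbf D_1\mathbf D_1^*+c^2\mathbf I).$$

The last determinant is the sum of the squared maximal minors of $(\mathbf D_1\,|\,c\mathbf I)$. Each block $E_t^{-1}$ or $C_t$ is a contraction. Let one singular value of one block vary in $[-1,1]$, keeping the singular vectors fixed. This is a rank one perturbation, so every minor is an affine function of that value. The determinant is thus convex in it, and is maximal at $1$ or $-1$.

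Repeating this for all singular values, we may assume that all these blocks are orthogonal. Orthogonal changes of coordinates, made successively at each time, then reduce $\mathbf D_1$ to $k$ copies of the difference operator $(\nabla x)_t=x_{t+1}-x_t$.

Define $u\in(0,c]$ by $2\cosh u=2+c^2$. The recurrence for tridiagonal determinants gives

$$\det(\nabla\nabla^*+c^2\mathbf I)=\frac{\sinh(Tu)}{\sinh u}\leqslant Te^{cT}.$$

Together with (10), this shows that the $k(T-1)$ singular values $s_l$ of $\mathbf D$ satisfy

$$\sum_l\log\Big(1+\frac{c^2}{s_l^2}\Big)\leqslant2T\chi(F,\mathbf W)+k(cT+\log T).$$

By monotonicity and concavity of the logarithm, for all $s>0$,

$$\Big(\frac{\delta^2}{\delta^2+s^2}\Big)^2\leqslant\min\Big\{1,\frac{\delta^2}{s^2}\Big\}\leqslant\frac{\log(1+c^2/s^2)}{\log(1+c^2/\delta^2)}.$$

Sum over $l$, and add $k$ for the kernel of $\mathbf D$. ∎

### 5.5. Proof of Corollary 3.4 and Remark 3.5

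For the first bound, apply Theorem 3.2 with $\mathcal F=\{0\}$, $\delta\asymp d$ and $\mathcal N_\delta\leqslant kT$, and let $\lambda\to0$. This uses no assumption on the dynamics.

Now let $\kappa>0$. Take $\mathcal F=\mathcal F_\eta$ with $\eta=C(T/\log^2d)^{-\beta/k}$, so that $\log|\mathcal F|\leqslant T/\log^2d$ by (4). As $\gamma>1$, the last term in Theorem 3.2 is $o(1/(d\log d))$.

Let $\mathbf M\in\mathcal S$, with associated map $F$, and choose $G\in\mathcal F$ with $\|F-G\|_\infty\leqslant\eta$. Then

$$\mathcal E(G,\mathbf W)+d^{-\beta}\leqslant2d^{-2\nu}+2\eta^2+d^{-\beta}\leqslant d^{-1-2\kappa+o(1)}.$$

Fix $\kappa'\in(0,\kappa)$ and take $\delta\asymp d^{-\kappa'}$. The middle term in Theorem 3.2 is then also $o(1/(d\log d))$.

The set $\mathcal H(\beta,K)$ is compact in $C^1$, so $\|F'-G'\|_\infty\to0$ uniformly as $\eta\to0$. Hence $\chi(G,\mathbf W)\leqslant\chi+o(1)$. Proposition 3.3 with $c=1/\log d$ gives, uniformly over $\mathcal S$,

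$$\frac{\mathcal N_\delta(G,\mathbf W)}{T}\leqslant\frac{\chi+o(1)}{\kappa'\log d}.$$

Let $\kappa'\to\kappa$ and $\lambda\to0$ to conclude.

For the remark, enumerate the pairs $(\beta,K)$ with $\beta$ rational and $K$ an integer. Let $\mathcal F$ be the union of the above nets for the first $d$ pairs. This adds at most $\log d$ to the bound on $\log|\mathcal F|$. The same proof applies to each pair. It extends to all $\beta$ because $\mathcal H(\beta,K)\subset\mathcal H(\beta',2K)$ for $1<\beta'<\beta$. ∎

### 5.6. Proof of Theorem 3.6

Steps 1 and 2 of Section 5.3 apply. The term $Te^{-\sqrt d/C}$ now covers both bounded $d$ and the event $\Omega^c$.

Let $G\in\mathcal F$ minimize $\eta=\|F-G\|_\infty$. Put $\mathbf\Lambda=\mathbf\Lambda(\mathbf R,G)=(z_1|\dots|z_T)$ and $e=\mathbf\Lambda-\mathbf W$. We always have $\|e\|^2\leqslant4T$.

By (9), outside an event of probability $CTe^{-\sqrt d/C}$, the matrix $\mathbf W$ satisfies the constraints that define $\mathbf\Lambda$. In that case $\|e_t\|\leqslant2d^{-1/4}$ for all $t$, and $\mathcal E(G,\mathbf\Lambda)\leqslant\mathcal E(G,\mathbf W)$. It follows that

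$$\mathcal E(F,\mathbf\Lambda)^{1/2}\leqslant\mathcal E(F,\mathbf W)^{1/2}+2\eta.$$

Write

$$(\mathbf De)_t=[z_{t+1}-F(z_t)]-[w_{t+1}-F(w_t)]+[F(z_t)-F(w_t)-F'(w_t)e_t].$$

By (3),

$$\|\mathbf De\|\leqslant2\sqrt T\big(\mathcal E(F,\mathbf W)^{1/2}+\eta\big)+K(2d^{-1/4})^{\beta-1}\|e\|.$$

For large $d$, the last coefficient is at most $1/(2\mathfrak h)$. Hyperbolicity then gives
$$\|e\|^2\leqslant CT\big(\mathcal E(F,\mathbf W)+\eta^2\big)+C.$$
Inserting this in (7) proves the inequality. The rate follows from (4) with $\eta=(dT)^{-\beta/(2\beta+k)}$. ∎

### 5.7. Proof of Theorem 4.1

The upper bounds follow from Corollary 3.4. For the lower bounds we build trajectories made of cycles. In each cycle the state leaves a repelling fixed point, makes a bounded number of further steps, and is sent back very close to the fixed point. Each cycle carries $k$ free parameters.

*Step 1: the profile of a cycle.* We choose $L>1$, $m\geqslant0$ and a sequence $v=(v_i)_{i\leqslant m}$ of nonzero reals, with $v_i=L^i$ for $i\leqslant0$, such that

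$$k\log L\cdot\frac{\|v\|^2}{Q(v)}\geqslant(1-\lambda)\chi\max f. \tag{11}$$

If $f$ is constant, take $m=0$ and $k\log L=\chi$. Then (11) holds with $\lambda=0$.

Otherwise take $k\log L$ slightly smaller than $\chi$, and let $x_0$ maximize $f$. As $m\to\infty$, the normalized periodogram of $(\cos(ix_0))_{1\leqslant i\leqslant m}$ concentrates at $\pm x_0$. Its ratio $\|\cdot\|^2/Q(\cdot)$ therefore tends to $\max f$. Fix a large $m$, perturb this vector slightly to remove its zeros, and let $(v_1,\dots,v_m)$ be a large multiple of the result. Then (11) holds.

*Step 2: the maps.* Choose distinct points $c_0,\dots,c_m\in\mathbb R^k$ with norms in $[1/2,3/4]$ and $\|c_0\|=1/2$. Put $c_i=L^ic_0$ for $i<0$, and $B_i=c_i+rv_i\mathbb B$ for $i\leqslant m$. Let $O$ be the closed ball of radius $(1+1/L)/4$ around the origin.

Fix $r\in(0,1)$ so small that:

- the $B_i$ are pairwise disjoint subsets of $\mathbb B$;
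- the $B_i$ with $i<0$ lie in the interior of $O$;
- $B_0,\dots,B_m$ do not meet $O$.

Fix a smooth compactly supported map $F_0$ such that $F_0(x)=Lx$ on $O$, $F_0=0$ near $B_m$, and

$$F_0(c_i+rv_i\theta)=c_{i+1}+rv_{i+1}\theta\quad\text{near } B_i,\qquad 0\leqslant i<m.$$

Fix also a smooth cutoff $\psi$, equal to $1$ near $B_m$ and to $0$ near $O\cup B_0\cup\dots\cup B_{m-1}$. Put $K_0=\|F_0\|_\beta+2$. None of the choices made below affects $K_0$.

Given $S\geqslant1$ and a return map $\Phi:\mathbb R^k\to\mathbb R^k$ with $\|\Phi\|_\beta\leqslant S$, define

$$n=\Big\lceil\frac{\log(C_0S)}{\log L}\Big\rceil,\qquad F(x)=F_0(x)+L^{-n}\psi(x)\Big[c_0+r\,\Phi\Big(\frac{x-c_m}{rv_m}\Big)\Big].$$

Here $C_0\geqslant2$ is a fixed constant, large enough for the second term of $F$ to have norm $\|\cdot\|_\beta$ at most $1$. Thus $F\in\mathcal H(\beta,K_0-1)$.

For $\theta_1,\theta_2,\ldots\in\mathbb B$, let $\mathbf W$ consist of the first $T$ terms of the concatenation of the cycles

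$$(c_i+rv_i\theta_j)_{-n\leqslant i\leqslant m},\qquad j=1,2,\dots$$

Within a cycle, $w_{t+1}=F(w_t)$. At the end of cycle $j$,

$$w_{t+1}-F(w_t)=rL^{-n}\big(\theta_{j+1}-\Phi(\theta_j)\big). \tag{12}$$

At the first $n$ points of a cycle $F'=L\mathbf I_k$, and at the last point $\|F'\|_{\rm op}\leqslant1$. Hence

$$\chi(F,\mathbf W)\leqslant k\log L+\frac mn\,k\log K_0.$$

This is at most $\chi$ when $m=0$, and also in the other case once $n$ is large.

*Step 3: three priors.* Suppose that $\kappa>0$. Fix large $A$ and $b$, and put $a=A/\sqrt d$. Let the digits $\omega_j$ be independent and uniform on $\mathcal G_b^k$. The prior depends on which term attains the minimum in (1).

(a) *Innovations: $\kappa=\nu-1/2$.* Take $\Phi=0$, $\theta_j=a\omega_j$ and $S=ad^\nu$. By (12), each innovation has norm at most $L^{-n}a\leqslant d^{-\nu}$.

(b) *Curvature: $\kappa=(\beta-1)/2$.* Take
$$\Phi=aG_b(\cdot/a),\qquad \theta_j=a\sum_{i\geqslant0}q^i\omega_{j+i},\qquad S=Ca^{1-\beta}.$$
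By Lemma 5.2(i), $\theta_{j+1}=\Phi(\theta_j)$, so the defect is zero.

(c) *Unknown map: $\kappa=\beta\gamma/k-1/2$ with $\gamma<k/2$.* Take $b$ so large that $\gamma<k_b/2$. Let $(z_j)$ be the orbit of Lemma 5.2(ii) with the smallest period $P\geqslant T$. Its points are $h$-separated with $h\asymp T^{-1/k_b}$, so $a=o(h)$. Put $\theta_j=z_j+a\omega_j$ for $j\leqslant P$. By Lemma 5.3, this is an orbit of a map $\Phi$, depending on the digits, with
$$\|\Phi\|_\beta\leqslant S=C(1+ah^{-\beta}).$$
Again the defect is zero.

In all three cases $n$ does not depend on the digits, and

$$n\sim\frac{\kappa_b\log d}{\log L},$$

where $\kappa_b=\kappa$ in (a) and (b), and $\kappa_b=\beta\gamma/k_b-1/2$ in (c). For large $d$, the prior is supported by $\mathcal S$.

*Step 4: the Bayes risk.* There are $N=\lfloor T/(n+m+1)\rfloor\sim T/n$ complete cycles. Let $v^{(j)}\in\mathbb R^T$ be the vector $(v_{-n},\dots,v_m)$ placed on cycle $j$.

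Fix $j\leqslant N$ and $l\leqslant k$, and reveal all the coordinates of all the digits except $\omega_{j,l}$. Only row $l$ of $\mathbf W$ remains unknown. It equals a known vector plus $\omega_{j,l}\,u$, where

$$u=ar\,v^{(j)}\ \ \text{in (a) and (c)},\qquad u=ar\sum_{i=0}^{j-1}q^iv^{(j-i)}\ \ \text{in (b)}.$$

In each case $u$ coincides with $ar\,v^{(j)}$ on cycle $j$. Since $n\to\infty$, the triangle inequality for $\sqrt Q$ gives, uniformly in $j$,

$$d\,Q(u)\leqslant(1+o(1))\frac{A^2r^2Q(v)}{(1-q)^2}.$$

Let $\Pi_b$ be the uniform law on $\mathcal G_b$. By (6), the terms of (5) that belong to row $l$ and cycle $j$ add up to at least

$$(1+o(1))\,\frac{A^2r^2\|v\|^2}{d}\ {\rm mmse}_{\Pi_b}\Big(\frac{1-q}{Ar\sqrt{Q(v)}}\Big).$$

Summing over the $kN$ pairs $(l,j)$, we obtain

$$\liminf\ d\log d\cdot\mathfrak R(\mathcal S)\geqslant\frac{k\log L}{\kappa_b}\,A^2r^2\|v\|^2\ {\rm mmse}_{\Pi_b}\Big(\frac{1-q}{Ar\sqrt{Q(v)}}\Big).$$

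Let $b\to\infty$. Then $q\to0$, $\kappa_b\to\kappa$, and $\Pi_b$ converges to the uniform law on $[0,1/(4k)]$. Next let $A\to\infty$. The right-hand side tends to
$$\frac{k\log L}{\kappa}\cdot\frac{\|v\|^2}{Q(v)}.$$
With (11), this proves part (1).

*Step 5: the case $\kappa<0$.* Keep $a=A/\sqrt d$. We claim that, for large $d$, there is a sequence $(w_t^0)$ such that every $\mathbf W$ with $\max_t\|w_t-w_t^0\|\leqslant a$ gives an element of $\mathcal S$.

If $\nu<1/2$, take $F=0$ and $w^0_t=0$. The defect is at most $a^2\leqslant d^{-2\nu}$.

Otherwise $\beta\gamma/k<1/2$. Fix $b$ with $\beta\gamma/k_b<1/2$. Use Step 2 with $m=0$, $k\log L=\chi$, $\Phi=G_b$ and $\theta_j=z_j$, where $(z_j)$ is the orbit in (c). Now $n$ is a constant. The resulting exact orbit $(w_t^0)$ visits finitely many disjoint balls $B_i$, so its points are $h$-separated with $h\asymp T^{-1/k_b}$.

We have $ah^{-\beta}\to0$. By Lemma 5.3, each perturbed sequence is therefore an exact orbit of a map in $\mathcal H(\beta,K_0)$. Its points stay in the same balls $B_i$, and the derivative at these points is that of $F$. So its expansion rate is at most $\chi$, and the claim is proved.

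Let the entries of $\mathbf W-\mathbf W^0$ be independent and uniform on $[0,a/\sqrt k]$. Reveal all of them but one, and apply (6). If $\Pi$ is the uniform law on $[0,1/\sqrt k]$, then (5) gives

$$d\,\mathfrak R(\mathcal S)\geqslant kA^2\,{\rm mmse}_\Pi\big(\sqrt{\min f}/A\big).$$

The right-hand side tends to $k\min f$ as $A\to\infty$. ∎

### 5.8. Proof of Proposition 4.2

The upper bound follows from Example 2.4 and Corollary 3.4, with $\kappa=1/2$.

For the lower bound, write $w_t=\cos\vartheta_t$ with $\vartheta_t\in[0,\pi]$. Any backward sequence of choices between the two branches

$$\vartheta_t=\vartheta_{t+1}/2\qquad\text{and}\qquad\vartheta_t=\pi-\vartheta_{t+1}/2$$

defines an orbit. Take $n\geqslant1$ with $2^n\asymp\sqrt d$, and form $N=\lfloor(T-1)/(n+2)\rfloor$ blocks of length $n+2$. Set the angle to $\pi/2$ just after the last block, and continue the orbit forward from there.

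Fill each block backward. Use the first branch $n$ times, then the second branch once, and then a branch chosen by an independent fair coin. If $\vartheta$ is the angle just after the block, the first angle of the block is $\pi/2\pm2^{-n-2}\vartheta$. In particular, all these first angles lie in $[\pi/4,3\pi/4]$.

Flipping one coin thus changes the first angle of its block by some $\alpha\asymp d^{-1/2}$. It changes the angle $i$ steps earlier by $2^{-i}\alpha$, and leaves the later angles unchanged. The first value $w_t$ of the block moves by at least $\alpha/\sqrt2$, while the whole orbit moves by at most $2\alpha/\sqrt3$ in Euclidean norm.

Reveal the other coins. By (6), the expected posterior variance of this value $w_t$ is at least $1/(Cd)$. Then (5) gives
$$\mathfrak R(\mathcal S_0)\geqslant\frac{N}{CdT}\geqslant\frac1{Cd\log d}.\qquad∎$$

### 5.9. Proof of Proposition 4.3

Fix $b$ with $k_b>k'$. Take the orbit of Lemma 5.2(ii) with period $P\asymp(dT)^{k_b/(2\beta+k_b)}$. Since $\gamma>k/(2\beta)$, we have $P\leqslant T$ for large $d$. Put $h=P^{-1/k_b}$ and $a=h^\beta/8$, so that

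$$a^2\asymp(dT)^{-\frac{2\beta}{2\beta+k_b}}\asymp\frac P{dT}.$$

Perturb each coordinate of each of the $P$ points by an independent uniform variable on $[0,a/\sqrt k]$, and repeat the result periodically. By Lemma 5.3, this is an exact orbit of a map in $\mathcal H(\beta,K)$, for some $K$ that does not depend on $d$ or $T$.

The derivative along the orbit is $\mathbf I_k/q$. Hence $\|e\|\leqslant\|e_T\|+q\|\mathbf De\|+q\|e\|$ for all $e$, and the orbit is $2$-hyperbolic.

Each prior variable affects at most $2T/P$ entries of $\mathbf W$. When the others are revealed, (6) shows that it is observed with a noise variance of at least $P\min f/(2dT)\asymp a^2$. Every term of (5) is therefore at least $a^2/C$, which gives the result. ∎
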